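# THE SHARP CONVERGENCE THRESHOLD OF A HYBRID CONJUGATE GRADIENT METHOD FOR IMPULSE NOISE REMOVAL

Claude

*Autonomous unpublished manuscript*

The HCGN method of Kimiaei and Rostami mixes the Hager–Zhang and Dai–Yuan parameters through a Barzilai–Borwein weight, bounded below by a safeguard $\lambda_{\min}$. Its convergence was asserted for uniformly convex functions with Lipschitz gradient, under an extra hypothesis on the search directions. For strong Wolfe steps with Armijo parameter below $1/2$, we show that this assertion holds if and only if $\lambda_{\min}>1/2$. Above the threshold, the gradients tend to zero for every continuously differentiable convex function with a bounded level set. For convex functions with Lipschitz gradient we give explicit iteration bounds proportional to $(2-1/\lambda_{\min})^{-2}$, and the exponent is optimal. At the threshold, the iterates can circle a level curve of a quadratic forever. Below it, exact line searches lead to a nonstationary point on every quadratic whose Hessian eigenvalues exceed 2, unless the initial error is an eigenvector. Failure also occurs on an impulse noise functional with the published parameter values.

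Keywords: impulse noise, unconstrained optimization, conjugate gradient method, Wolfe conditions, global convergence, complexity analysis

Classification: 90C30, 90C25, 90C60, 65K05, 68U10

## 1. INTRODUCTION

Salt-and-pepper noise overwrites some pixels of an image with extreme gray levels and leaves the others intact. Once the damaged pixels have been located, their restoration is a large smooth minimization problem. Conjugate gradient (CG) methods are natural solvers for it, since they store only a few vectors.

### 1.1. Review of the two-phase model

In the two-phase approach [4, 5], a median-type filter selects a set $\mathcal N$ of noise candidates. Their values $u=(u^i)_{i\in\mathcal N}$ are then recomputed by minimizing

$$F_\alpha(u):=\sum_{i\in\mathcal N}\Big(2\sum_{j\in\mathcal V_i\setminus\mathcal N}\varphi_\alpha(u^i-x^j)+\sum_{j\in\mathcal V_i\cap\mathcal N}\varphi_\alpha(u^i-u^j)\Big). \tag{1}$$

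Here $x$ is the observed image and $\mathcal V_i$ consists of the four neighbours of pixel $i$. A usual potential is $\varphi_\alpha(t)=\sqrt{t^2+\alpha}$ with $\alpha>0$. Another is $|t|^\alpha$ with $1<\alpha<2$, whose derivative is not Lipschitz continuous.

**Notation:** The objective $F:\mathbb R^n\to\mathbb R$ is continuously differentiable with gradient $g$. The norm $\|\cdot\|$ is Euclidean, and $P_{[a,b]}$ is the projection onto $[a,b]$. For iterates $u_k$ we put

$$g_k:=g(u_k),\quad s_k:=u_{k+1}-u_k,\quad y_k:=g_{k+1}-g_k,\quad \Delta_k:=F(u_k)-F(u_{k+1}),$$

and $E_k:=F(u_k)-\inf F$. The level set is $\mathcal L:=\{u\mid F(u)\le F(u_0)\}$.

### 1.2. Background of conjugate gradient methods

A CG method sets $u_{k+1}:=u_k+\alpha_kd_k$. We require $\alpha_k>0$ to satisfy the ***strong Wolfe conditions***

$$\Delta_k\ge-\eta_1\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\eta_2g_k^Td_k, \tag{2}$$

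where $0<\eta_1<\eta_2<1$. A step is called ***exact*** if it satisfies (2) and $g_{k+1}^Td_k=0$. The parameters of Dai and Yuan [7] and of Hager and Zhang [12] are

$$\beta^{\rm DY}_{k+1}:=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad \beta^{\rm HZ}_{k+1}:=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-2\|y_k\|^2\frac{g_{k+1}^Td_k}{(d_k^Ty_k)^2}. \tag{3}$$

The DY method converges globally under the Wolfe conditions [7]. Hager and Zhang [12] proved convergence of their method for strongly convex functions, and of a truncated version for general functions. These theorems assume a Lipschitz gradient and give no iteration bound. Powell [17] observed that the Fletcher–Reeves method can keep producing very short steps. Gilbert and Nocedal [11] showed that convergence can be lost when the CG parameter is bounded only by a multiple $c>1$ of the Fletcher–Reeves parameter.

Less is known about rates for unmodified CG methods. For $\mu$-strongly convex functions with $L$-Lipschitz gradient, Das Gupta, Freund, Sun and Taylor [8] obtained a bound of order $(L/\mu)^2\log(1/\varepsilon)$ for the Polak–Ribière–Polyak method with exact line search. Other guarantees come from changing the method. Karimi and Vavasis [13] reach the accelerated rate by switching to accelerated gradient steps, and Chan–Renous-Legoubin and Royer [6] obtain nonconvex bounds by restarting.

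Kimiaei and Rostami [14] combined the two parameters (3) into the ***HCGN method*** for minimizing (1). Their main result [14, Theorem 3.3] asserts that $g_k\to0$ under four hypotheses: a bounded level set, a Lipschitz gradient, uniform convexity, and a bound $\|g_k\|^2\le\zeta\|d_{k-1}\|$.

**Contribution.** We determine exactly when that assertion is true, and we strengthen it throughout this range. The negative statements below assume $\eta_1<1/2$.

- For $\lambda_{\min}>1/2$, convexity and a bounded level set suffice for convergence (Theorem 3.4).
- If the gradient is also Lipschitz, HCGN has the complexity orders of gradient descent, multiplied by $\delta^{-2}$ with $\delta=2-1/\lambda_{\min}$ (Theorem 3.5). Under strong convexity the bound is $O(\delta^{-2}(L/\mu)\log(1/\varepsilon))$. It holds for all strong Wolfe steps, without restarts or truncation, and the power of $\delta$ is optimal (Theorem 4.2).
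- For $\lambda_{\min}=1/2$, exact steps give convergence for convex functions with a bounded level set and a Lipschitz gradient (Theorem 3.6). Inexact steps can fail for every $\eta_2$ (Theorem 4.2).
- For $\lambda_{\min}<1/2$, even exact steps can fail (Theorem 4.1). This covers the value $\lambda_{\min}\approx0.39$ used in [14], on an instance of (1).

For $\lambda_{\min}>1/2$ we also show that one restart test gives an $O(\varepsilon^{-2})$ bound for nonconvex functions that are bounded below and have a Lipschitz gradient (Theorem 3.7).

**Organization.** Section 2 recalls the algorithm and derives a recursion for its directions. Section 3 contains the descent, convergence and complexity results. Section 4 proves their sharpness, and Section 5 concludes.

## 2. THE HYBRID CONJUGATE GRADIENT ALGORITHM

The weight in [14] is built from the reciprocal of the larger of the Barzilai–Borwein quotients $s_k^Ty_k/\|s_k\|^2$ and $\|y_k\|^2/s_k^Ty_k$, cf. [2]. Since (2) gives $s_k^Ty_k>0$, the second is the larger one by the Cauchy–Schwarz inequality. The method therefore reads

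$$\widehat\lambda_{k+1}:=P_{[\lambda_{\min},1]}\Big(\frac{s_k^Ty_k}{\|y_k\|^2}\Big), \tag{4}$$

$$d_{k+1}:=-\widehat\lambda_{k+1}g_{k+1}+\big(\widehat\lambda_{k+1}\beta^{\rm HZ}_{k+1}+(1-\widehat\lambda_{k+1})\beta^{\rm DY}_{k+1}\big)d_k. \tag{5}$$

**Algorithm 1: HCGN**

Input: $u_0\in\mathbb R^n$, $0<\eta_1<\eta_2<1$, $\lambda_{\min}\in(0,1]$;

```
begin
    k := 0;  d_0 := -g_0;
    while g_k ≠ 0 do
        choose any α_k > 0 satisfying (2);
        u_{k+1} := u_k + α_k d_k;
        compute the weight by (4) and d_{k+1} by (5);
        k := k + 1;
    end
end
```

The choice in [14] is $\lambda_{\min}=8\eta_2/(7(1+\eta_2))+0.01$, whereas we leave $\lambda_{\min}$ free. The value $\lambda_{\min}=1$ gives the untruncated HZ method. A ***run*** is any sequence that Algorithm 1 can generate.

Following Dai and Yuan [7], we normalize a descent direction by its slope:

$$\tau_k:=-g_k^Td_k,\qquad v_k:=d_k/\tau_k,\qquad w_k:=\|g_k\|\|v_k\|,\qquad r_k:=g_{k+1}^Tv_k.$$

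Thus $1/w_k$ is the cosine of the angle between $d_k$ and $-g_k$, so $w_k\ge1=w_0$. By (2) we have $|r_k|\le\eta_2$ and

$$1-\eta_2\le1+r_k=y_k^Tv_k\le\|y_k\|\|v_k\|,\qquad 0<s_k^Ty_k=(1+r_k)\alpha_k\tau_k\le\frac{2\Delta_k}{\eta_1}. \tag{6}$$

When $g_{k+1}\neq0$, define

$$\rho_k:=\frac1{\widehat\lambda_{k+1}}-1,\qquad t_k:=\frac{r_k}{1+r_k},\qquad \xi_k:=\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2},\qquad z_k:=\frac{\|y_k\|}{\|g_{k+1}\|},$$

$$b_k:=\rho_k+\xi_k-2t_kz_k^2,\qquad D_k:=1-b_kt_k.$$

Note that $t_k<1/2$, $1-t_k=1/(1+r_k)$ and $|\xi_k|\le z_k$. In one-step computations we drop the index $k$ and write $+$ for $k+1$.

**Lemma 2.1.** Suppose that $\tau_k>0$ and $g_{k+1}\ne0$. Then $\tau_{k+1}=\widehat\lambda_{k+1}D_k\|g_{k+1}\|^2$. If $D_k>0$ and $m_k:=b_k(1-t_k)/D_k$, then

$$v_{k+1}=m_kv_k-\frac{g_{k+1}}{D_k\|g_{k+1}\|^2},\qquad w_{k+1}^2=1-m_k^2r_k^2+m_k^2\|g_{k+1}\|^2\|v_k\|^2. \tag{7}$$

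For an exact step, $D_k=1$ and $m_k=\rho_k+\xi_k$.

P r o o f. Since $d/(d^Ty)=(1-t)v$, formulas (3) and (5) give

$$d_+=\widehat\lambda_+\big(-g_++b(1-t)\|g_+\|^2v\big). \tag{8}$$

Taking the inner product with $-g_+$ and using $(1-t)r=t$ gives $\tau_+$, and hence $v_+$. Moreover $mr=bt/D$, so $1/D=1+mr$. Therefore

$$w_+^2=m^2\|g_+\|^2\|v\|^2-2mr(1+mr)+(1+mr)^2,$$

which is (7). For an exact step, $r=t=0$. □

## 3. DESCENT PROPERTY AND GLOBAL CONVERGENCE

Each result states which of the following assumptions it needs.

**(H1)** The level set $\mathcal L$ is bounded.

**(H2)** There is $L>0$ such that $\|g(u)-g(u')\|\le L\|u-u'\|$ for $u,u'\in\mathcal L$.

**(H3)** $F$ is convex, and there is $\mu>0$ such that $(g(u)-g(u'))^T(u-u')\ge\mu\|u-u'\|^2$ on a neighbourhood of $\mathcal L$.

**(H4)** There is $\zeta>0$ such that $\|g_k\|^2\le\zeta\|d_{k-1}\|$ for all $k\ge1$.

Theorem 3.3 of [14] assumes all four, with (H2) on a neighbourhood of $\mathcal L$. In this section we suppose that $g_k\neq0$ for all indices under consideration, since otherwise the algorithm has stopped at a stationary point.

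**Lemma 3.1.** Suppose that all weights satisfy $\widehat\lambda_k\ge1/2$. Then, with $\theta_k:=|t_k|z_k$,

$$D_k\ge\tfrac12-\theta_k+2\theta_k^2\ge\tfrac38\qquad\text{and}\qquad g_k^Td_k\le-\tfrac3{16}\|g_k\|^2. \tag{9}$$

P r o o f. We have $\tau_0=\|g_0\|^2$. Suppose that $\tau_k>0$. Since $0\le\rho\le1$ and $t<1/2$,

$$D=1-\rho t-t\xi+2t^2z^2\ge\tfrac12-\theta+2\theta^2=\tfrac38+2(\theta-\tfrac14)^2,$$

where the square is completed as in [12]. Lemma 2.1 gives $\tau_{k+1}\ge\frac3{16}\|g_{k+1}\|^2$, and induction finishes the proof. □

In this situation a step satisfying (2) always exists when $F$ is bounded below [16, Lemma 3.1].

The next lemma is the main tool. It says that above the threshold the gradient must change, on average, by a fixed fraction of its length. It uses none of (H1)–(H4).

**Lemma 3.2.** Let $\delta\in(0,1]$, and suppose that all weights satisfy $\widehat\lambda_k\ge1/(2-\delta)$. Put $e_k:=\|y_k\|/\|g_k\|$. Then

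$$w_{k+1}\le w_k\Big(1-(1-\eta_2)\delta+\frac{7e_k}{1-\eta_2}\Big), \tag{10}$$

and for every $N\ge1$,

$$\sum_{k<N}e_k\ge\frac{(1-\eta_2)^2\delta}{7}\,N. \tag{11}$$

P r o o f. The hypothesis gives $0\le\rho\le1-\delta$. We compare $m$ with

$$\bar m:=\frac{\rho(1-t)}{1-\rho t}=\frac{\rho}{1+(1-\rho)r}\ge0.$$

The quotient $(1+r)/(1+(1-\rho)r)$ is at least $1$ for $r\ge0$, and at least $1+r$ for $r<0$. Hence

$$1-\bar m=\frac{(1-\rho)(1+r)}{1+(1-\rho)r}\ge(1-\eta_2)\delta. \tag{12}$$

Next, the identity $b(1-\rho t)-\rho(1-bt)=b-\rho$ gives

$$m-\bar m=\frac{1}{1+(1-\rho)r}\cdot\frac{b-\rho}{D}.$$

Here $|b-\rho|\le z(1+2\theta)$. Also $1+2\theta\le5(\frac12-\theta+2\theta^2)$, because $10\theta^2-7\theta+\frac32$ has negative discriminant. So (9) yields $|m-\bar m|\le5z/(1-\eta_2)$. Using $\|g_+\|\le\|g\|+\|y\|$ and $\bar m\le1$, we obtain

$$|m|\|g_+\|\le\bar m\|g\|+\frac{6\|y\|}{1-\eta_2}.$$

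By (7) and (6),

$$w_+\le1+|m|\|g_+\|\|v\|\le\frac{\|y\|\|v\|}{1-\eta_2}+\bar mw+\frac{6\|y\|\|v\|}{1-\eta_2}.$$

Together with (12), this proves (10). Taking logarithms, using $\log(1+x)\le x$ and summing gives

$$0\le\log\frac{w_N}{w_0}\le-(1-\eta_2)\delta N+\frac7{1-\eta_2}\sum_{k<N}e_k,$$

which is (11). □

The following facts are standard, the second being a local form of the Baillon–Haddad inequality [1]. We prove them in the form needed here.

**Lemma 3.3.** Let $F$ be convex, and consider steps satisfying (2) along descent directions.

i) If (H1) holds, then $y_k\to0$. If in addition $\liminf\|g_k\|=0$, then $E_k\to0$ and $g_k\to0$.

ii) If (H2) holds, then $\|y_k\|^2\le L\,s_k^Ty_k$.

P r o o f. i) By (H1), $\Delta_k\to0$, so $s_k^Ty_k\to0$ by (6). Take any subsequence along which $u_k\to u$ and $u_{k+1}\to u'$. The nonnegative numbers

$$F(u')-F(u)-g(u)^T(u'-u)\quad\text{and}\quad F(u)-F(u')-g(u')^T(u-u')$$

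have sum $(g(u')-g(u))^T(u'-u)=0$. The first therefore vanishes, so $u'$ minimizes the convex function $x\mapsto F(x)-g(u)^Tx$. Thus $g(u')=g(u)$, and compactness gives $y_k\to0$.

If $\liminf\|g_k\|=0$, some cluster point is a minimizer, and $E_k\to0$ by monotonicity. Then every cluster point is a minimizer, so $g_k\to0$.

ii) The set $U:=\{F<F(u_0)\}$ is nonempty, open and convex, and its closure is $\mathcal L$. Let $u,u'\in U$, and mollify $F$ with a nonnegative kernel of small support. The mollified function is convex, and its gradient is $L$-Lipschitz near the segment $[u,u']$. Its gradient difference is therefore $M(u'-u)$, where the averaged Hessian satisfies $0\preceq M\preceq LI$, and so $M^2\preceq LM$. Shrinking the support gives

$$\|g(u')-g(u)\|^2\le L(g(u')-g(u))^T(u'-u).$$

By continuity this extends to $\mathcal L$. □

**Theorem 3.4.** Suppose that $\lambda_{\min}>1/2$, that $F$ is convex and that (H1) holds. Then every run of Algorithm 1 satisfies

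$$\lim_{k\to\infty}g_k=0\qquad\text{and}\qquad\lim_{k\to\infty}F(u_k)=\min F.$$

P r o o f. If $\inf_k\|g_k\|>0$, then $e_k\to0$ by Lemma 3.3 i). This contradicts (11) with $\delta=2-1/\lambda_{\min}$. Hence $\liminf\|g_k\|=0$, and Lemma 3.3 i) gives both limits. □

**Theorem 3.5.** Suppose that $F$ is convex and bounded below and that (H2) holds. Suppose also that

$$\underline\lambda:=\max\{\lambda_{\min},\min\{1,1/L\}\}>\tfrac12,$$

that is, $\lambda_{\min}>1/2$ or $L<2$. Put

$$\delta:=2-\frac1{\underline\lambda},\qquad T_N:=\frac{\eta_1(1-\eta_2)^4\delta^2}{98L}\,N.$$

Then every run satisfies the following for $N\ge1$.

i) $\min_{k<N}\|g_k\|^2\le E_0/T_N$.

ii) If (H1) holds and $R:=\operatorname{diam}\mathcal L$, then $E_N\le R^2/T_N$ and $\min_{k<N}\|g_k\|\le2R/T_N$.

iii) If $\|g(u)\|^2\ge2\mu(F(u)-\inf F)$ on $\mathcal L$, as is the case under (H3), then $E_N\le E_0\exp(-2\mu T_N)$.

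P r o o f. By induction, Lemmas 3.1 and 3.3 ii) show that all directions are descent directions and that $\widehat\lambda_k\ge\underline\lambda$. By (6), $\|y_k\|^2\le2L\Delta_k/\eta_1$. The Cauchy–Schwarz inequality and (11) now give

$$\sum_{k<N}\frac{\Delta_k}{\|g_k\|^2}\ge\frac{\eta_1}{2L}\sum_{k<N}e_k^2\ge\frac{\eta_1}{2LN}\Big(\sum_{k<N}e_k\Big)^2\ge T_N. \tag{13}$$

Let $\gamma:=\min_{k<N}\|g_k\|$.

i) The left side of (13) is at most $E_0/\gamma^2$.

ii) Convexity gives $E_k\le R\|g_k\|$. Hence $\Delta_k/\|g_k\|^2\le R^2(1/E_{k+1}-1/E_k)$, and summing gives $T_N\le R^2/E_N$. Moreover, $\|g_k\|\ge\max\{\gamma,E/R\}$ for $E\in[E_{k+1},E_k]$ and $k<N$. Therefore

$$T_N\le\int_0^\infty\frac{dE}{\max\{\gamma,E/R\}^2}=\frac{2R}\gamma.$$

iii) We have $E_{k+1}=E_k(1-\Delta_k/E_k)\le E_k\exp(-2\mu\Delta_k/\|g_k\|^2)$. Multiply these inequalities and apply (13). □

Controlling the directions on average through a logarithmic potential is familiar from the analysis of BFGS by Byrd and Nocedal [3]. Ding, Jin, Yang and Zhou [10] used that analysis to obtain bounds like those of Theorem 3.5 for BFGS. Here the potential is $\log w_k$.

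At $\lambda_{\min}=1/2$ the contraction in (10) disappears. For exact steps, a telescoping argument replaces it.

**Theorem 3.6.** Suppose that $\lambda_{\min}\ge1/2$, that $F$ is convex and that (H1) and (H2) hold. Then every run with exact steps satisfies $g_k\to0$ and $E_k\to0$.

P r o o f. By Lemma 3.3 i), it suffices to exclude $\gamma:=\inf_k\|g_k\|>0$. Lemma 3.3 ii) and (6) give $\sum\|y_k\|^2<\infty$. If $\gamma>0$, then $\sum z_k^2<\infty$, and $|\xi_k|\le1/2$ for large $k$.

For such $k$, the relations $m=\rho+\xi$ and $0\le\rho\le1$ give $|m|\le1+\xi\le\exp\xi$. Also

$$\frac{\|g\|^2}{\|g_+\|^2}=1-2\xi+z^2\le\exp(z^2-2\xi).$$

Thus (7) implies

$$\frac{\|v_{k+1}\|^2}{\|g_{k+1}\|^2}\le\exp(z_k^2)\frac{\|v_k\|^2}{\|g_k\|^2}+\frac1{\gamma^4}.$$

Since $\sum z_k^2<\infty$ and the gradients are bounded, $\|v_k\|^2=O(k)$. But $\|y_k\|\ge1/\|v_k\|$ by (6), so $\sum\|y_k\|^2=\infty$, a contradiction. □

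Convexity entered (13) only through a bound on the quotient in (4). The algorithm can test this bound itself.

**Theorem 3.7.** Let $\lambda_{\min}>1/2$ and $\Lambda>0$. Modify Algorithm 1 by setting $d_{k+1}:=-g_{k+1}$ whenever $\|y_k\|^2>\Lambda s_k^Ty_k$. If $F$ is bounded below and satisfies (H2), then, without any convexity,

$$\min_{k<N}\|g_k\|^2\le\frac{98\max\{L,\Lambda\}E_0}{\eta_1(1-\eta_2)^4(2-1/\lambda_{\min})^2N}.$$

P r o o f. Restarts preserve descent. Put $\delta:=2-1/\lambda_{\min}$. At a step without restart, (10) holds and $e_k^2\|g_k\|^2\le\Lambda s_k^Ty_k$.

At a restart, redefine $e_k:=(1-\eta_2)/w_k$. Then (10) holds because $w_{k+1}=1$. By (6), $e_k\|g_k\|\le y_k^Tv_k/\|v_k\|=s_k^Ty_k/\|s_k\|$, so (H2) gives $e_k^2\|g_k\|^2\le Ls_k^Ty_k$.

Hence (11) holds, and (13) follows with $\max\{L,\Lambda\}$ in place of $L$. We conclude as in Theorem 3.5 i). □

For convex $F$ with $L\le\Lambda$ the test is never triggered. For nonconvex $F$ it cannot simply be omitted. With $\lambda_{\min}=1$ and exact steps, HCGN is the Hestenes–Stiefel method, which can fail on a function that is bounded below and has a Lipschitz gradient [9, Theorem 1].

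## 4. SHARPNESS OF THE THRESHOLD

Throughout this section $\eta_1<1/2$. For a strictly convex quadratic, $\Delta_k=\frac12(1-r_k)\alpha_k\tau_k$. Hence any value of $r_k$ with

$$|r_k|\le\bar r:=\min\{\eta_2,\,1-2\eta_1,\,\tfrac12\} \tag{14}$$

is attained by a step satisfying (2).

**Theorem 4.1.** Let $\lambda_{\min}<1/2$. Let $H$ be symmetric with all eigenvalues greater than $2$, and let $x_0\ne0$ not be an eigenvector of $H$. In each of the following cases, minimization along every search ray gives a run with exact steps that converges to a nonstationary point.

i) $F(u)=\frac12u^THu$ and $u_0=x_0$.

ii) $F$ is convex and twice continuously differentiable, it has a minimizer $u^*$ with $\nabla^2F(u^*)=H$, and $u_0=u^*+\varepsilon x_0$ with $\varepsilon>0$ sufficiently small.

P r o o f. Choose $2<\mu<L$ with $\mu I\prec H\prec LI$, and put $\kappa:=L/\mu$. Whenever $s_k^Ty_k\ge\mu\|s_k\|^2$, we have $s_k^Ty_k/\|y_k\|^2\le1/\mu$, and so

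$$\rho_k\ge\bar\rho:=\min\{1/\lambda_{\min},\mu\}-1>1.$$

Exact steps preserve descent by Lemma 2.1.

i) Write $\|x\|_H^2:=x^THx$. An exact step gives $\Delta_k=1/(2\|v_k\|_H^2)$. Define $Z_k\ge0$ by

$$Z_k^2:=\frac{E_{k+1}}{\Delta_k}=2E_{k+1}\|v_k\|_H^2=2E_k\|v_k\|_H^2-1.$$

Since $u_0$ is not an eigenvector, $u_1\ne0$ and $Z_0>0$.

Suppose that $Z_k>0$, so that $g_{k+1}\ne0$. By (7),

$$v_{k+1}=\bar v+\rho_kv_k,\qquad \bar v:=\xi_kv_k-g_{k+1}/\|g_{k+1}\|^2.$$

We have $y_k^T\bar v=0$, and $y_k$ is a positive multiple of $Hv_k$. Hence $\bar v^THv_k=0$. Also $u_{k+1}^TH\bar v=g_{k+1}^T\bar v=-1$, so the Cauchy–Schwarz inequality gives $2E_{k+1}\|\bar v\|_H^2\ge1$. Therefore

$$Z_{k+1}^2=2E_{k+1}\big(\|\bar v\|_H^2+\rho_k^2\|v_k\|_H^2\big)-1\ge\rho_k^2Z_k^2.$$

By induction, $Z_k\ge\bar\rho^{\,k}Z_0$. Consequently

$$E_k=E_0\prod_{j<k}(1+Z_j^{-2})^{-1}$$

has a positive limit. The lengths $\|s_k\|_H=\sqrt{2E_{k+1}}/Z_k$ are summable, so $u_k$ converges to a nonzero point. We also note that $w_k\to\infty$, because $1+Z_k^2\le\kappa w_k^2$.

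ii) Put $F^\varepsilon(x):=\varepsilon^{-2}(F(u^*+\varepsilon x)-F(u^*))$. This change of variables leaves (2)–(5) invariant, so we may consider $F^\varepsilon$ with starting point $x_0$. Fix an open ball containing $\{x\mid\|x\|_H\le\|x_0\|_H\}$. On its closure, $F^\varepsilon\to\frac12x^THx$ in the $C^2$ norm. For small $\varepsilon$ the following therefore hold:

- The level set lies in the ball, since it is convex and misses the boundary.
- $\mu I\preceq\nabla^2F^\varepsilon\preceq LI$ on the ball.
- Along every segment in the ball, the ratio of the least to the greatest second derivative exceeds $2\eta_1$.

Let $f(\alpha)$ denote $F^\varepsilon$ along a search ray, with minimizer $\alpha_k$. Then $\Delta_k=\int_0^{\alpha_k}\alpha f''(\alpha)\,d\alpha$ and $\tau_k=\int_0^{\alpha_k}f''(\alpha)\,d\alpha$. The third property gives $\Delta_k\ge\eta_1\alpha_k\tau_k$, so the step is exact.

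For an exact step, $\mu\|s\|^2\le s^Ty=\|s\|/\|v\|$. Hence

$$\|s_k\|\le\frac{\|g_k\|}{\mu w_k},\qquad\|y_k\|\le\frac{\kappa\|g_k\|}{w_k},\qquad\|g_{k+1}\|\ge\Big(1-\frac\kappa{w_k}\Big)\|g_k\|. \tag{15}$$

Put $W:=\kappa(\bar\rho+1)/(\bar\rho-1)>\kappa$. If $w>W$, then $g_+\neq0$, and (7) and (15) give

$$w_+\ge(\bar\rho\|g_+\|-\|y\|)\|v\|\ge\bar\rho w-(1+\bar\rho)\kappa=W+\bar\rho(w-W). \tag{16}$$

By part i), the quadratic run has $w_{k_0}>W$ for some $k_0$. As $\varepsilon\to0$, the first $k_0$ iterations converge to those of the quadratic run. Indeed, the line minimizers converge by uniform strong convexity, and no denominator in the quadratic run vanishes. Thus $w_{k_0}>W$ for all small $\varepsilon$.

Now (16) gives $\sum1/w_k<\infty$. By (15), $\sum\|s_k\|<\infty$ and $\inf_k\|g_k\|>0$. □

At the threshold, failure needs inexact steps. The construction below overshoots or undershoots the line minimizer according to the current direction. It also gives a lower bound just above the threshold.

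**Theorem 4.2.** Let $F(u)=\frac12u^THu$ on $\mathbb R^2$, where $H=\operatorname{diag}(h_1,h_2)$ and $2\le h_1<h_2$. Let both coordinates of $u_0$ be nonzero. There are $\delta_0,c_1,c_2>0$, depending only on $H,u_0,\eta_1,\eta_2$, with the following property. For each $\delta\in[0,\delta_0]$, Algorithm 1 with $\lambda_{\min}=1/(2-\delta)$ has a run satisfying

$$F(u_k)\ge c_1\exp(-c_2\delta^2k)\qquad\text{for all }k. \tag{17}$$

For $\delta=0$, the cluster set of this run is a whole ellipse $\{F=F_\infty\}$ with $F_\infty>0$.

P r o o f. Let $0\le\delta\le1/2$. Since $s_k^Ty_k/\|y_k\|^2\le1/2$, every weight equals $\lambda_{\min}$, and $\rho_k=1-\delta$. We regard $r_k\in[-\bar r,\bar r]$ as a free control, see (14). The proof has four steps.

*Step 1: reduction to two variables.* Put $X:=H^{1/2}u$, so that $F=\frac12\|X\|^2$. Let $p=(\cos\phi,\sin\phi)^T$ be the unit vector along $H^{1/2}d$, and let $q:=(-\sin\phi,\cos\phi)^T$. Since $d$ is a descent direction, we can write

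$$X=\ell(Zq-p),\qquad\ell>0,\quad Z\in\mathbb R.$$

Then $H^{1/2}v=p/\ell$, and the step with control $r$ leads to $X_+=\ell(Zq+rp)$. Thus

$$\frac{F(u_+)}{F(u)}=\frac{Z^2+r^2}{Z^2+1}. \tag{18}$$

Since $u_0$ is not an eigenvector, $Z_0\ne0$. After reflecting one coordinate if necessary, $Z_0>0$.

With $\bar h:=(h_1+h_2)/2$ and $\hat h:=(h_2-h_1)/2$, put

$$A:=p^THp=\bar h-\hat h\cos2\phi,\quad B:=p^THq=\hat h\sin2\phi,\quad C:=q^THq=\bar h+\hat h\cos2\phi,$$

and $G:=Z^2C+2rZB+r^2A$. Direct calculation gives

$$\|g_+\|^2=\ell^2G,\qquad g_+^Ty=\ell^2(1+r)(ZB+rA),\qquad\|y\|^2=\ell^2(1+r)^2A,$$

$$H^{1/2}g_+=\ell\big((ZB+rA)p+(ZC+rB)q\big).$$

Substitution in (8) yields $H^{1/2}d_+=\lambda_{\min}\ell\,(Qp-Pq)$, where

$$P:=ZC+rB,\qquad Q:=\frac{(1-\delta)G}{1+r}-2rA.$$

Hence $\phi_+=\phi-\omega$, where $(\cos\omega,\sin\omega)$ is a positive multiple of $(Q,P)$. Expressing $X_+$ in the new frame gives $Z_+=(ZQ+rP)/(ZP-rQ)$, that is,

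$$Z_+-Z=\frac{r\big[Z^2B+Z(C-2A)+r(B-ZA)\big]-\delta ZG}{ZP-rQ}. \tag{19}$$

For $Z>0$ the denominator equals $\tau_+/(\lambda_{\min}\ell^2)$, which is positive by Lemma 3.1. So, with angles taken modulo $2\pi$, the state $(Z_+,\phi_+)$ is a smooth function of $(Z,\phi,r,\delta)$ for $Z>0$.

*Step 2: for $\delta=0$, finitely many controls make $Z$ arbitrarily large.* Consider all states reachable from $(Z_0,\phi_0)$ in finitely many steps while keeping $Z>0$. Suppose that their $Z$-values have a finite supremum $\bar Z>0$. Choose reachable states converging to some $(\bar Z,\bar\phi)$.

From this limit state, the control $r=0$ keeps $Z=\bar Z$ and decreases $\phi$ by $\bar\omega:=\arctan(1/\bar Z)\in(0,\pi/2)$. By (19), at $Z=\bar Z$,

$$\frac{\partial Z_+}{\partial r}\Big|_{r=0}=\frac{\hat h(\bar Z\sin2\phi+3\cos2\phi)-\bar h}{\bar ZC}.$$

This vanishes for at most two values of $\phi$ modulo $\pi$. The three angles $\bar\phi$, $\bar\phi-\bar\omega$, $\bar\phi-2\bar\omega$ are distinct modulo $\pi$. So at most two exact steps, followed by one step with a small $r$ of suitable sign, lead from $(\bar Z,\bar\phi)$ to a state with $Z>\bar Z$. By continuity the same controls do this from nearby reachable states, which contradicts the definition of $\bar Z$.

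*Step 3: growth for large $Z$.* Use the feedback $r:=\bar r\sin2\phi$. The function

$$a(\phi):=\frac{rB}{C}=\frac{\bar r\hat h\sin^22\phi}{C}$$

is smooth and periodic, with mean $\bar a>0$. Below, the $O$-constants depend only on $H$ and $\bar r$. For large $Z$,

$$P=ZC+O(1),\qquad Q=\frac{1-\delta}{1+r}Z^2C+O(Z),\qquad ZP-rQ=\frac{1+\delta r}{1+r}Z^2C+O(Z).$$

In particular $P,Q>0$ and $\omega=\arctan(P/Q)$. For large $Z$ and small $\delta$, these expansions and (19) give

$$\omega=\frac{1+r}Z+O(Z^{-2}+\delta),\qquad\log\frac{Z_+}Z=\frac{(1+r)a(\phi)}Z+O(Z^{-2}+\delta). \tag{20}$$

As in the classical method of averaging, choose a periodic function $\psi\ge0$ with $\psi'=a-\bar a$, and put $Y:=Z\exp\psi(\phi)$. Then $Z\le Y\le MZ$ with $M:=\exp(\max\psi)$. Taylor's formula and (20) give

$$\log\frac{Y_+}Y=\log\frac{Z_+}{Z}-(a-\bar a)\omega+O(\omega^2)=\frac{(1+r)\bar a}Z+O(Z^{-2}+\delta).$$

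Put $c:=\bar a/4$ and recall that $1+r\ge1/2$. There are thus $Z_*,K,\delta_1>0$ such that $\log(Y_+/Y)\ge c/Z-K\delta$ for $Z\ge Z_*$ and $\delta\le\delta_1$. With $Y_*:=MZ_*$, the inequality $\exp x\ge1+x$ yields

$$Y_+\ge(1-K\delta)Y+c\qquad\text{whenever }Y\ge Y_*\text{ and }\delta\le\delta_1. \tag{21}$$

*Step 4: the run.* By Step 2, some controls $r_0,\dots,r_{k_0-1}$ give $Z_{k_0}>Y_*$ when $\delta=0$. By continuity there is $\delta_0\in(0,\delta_1]$ such that the same controls do so for all $\delta\in[0,\delta_0]$, with $Z_0,\dots,Z_{k_0}$ bounded below by a positive constant. Decrease $\delta_0$ so that $K\delta_0<1$ and $K\delta_0Y_*\le c$.

Use these controls first, and the feedback of Step 3 afterwards. By (21), the condition $Y\ge Y_*$ persists, and for $j\ge1$,

$$Y_{k_0+j}\ge c\sum_{i<j}(1-K\delta)^i\ge\frac{cj}{1+K\delta j}.$$

The last inequality follows from $(1-x)^j\le1/(1+jx)$ for $0\le x<1$. Hence

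$$Z_{k_0+j}^{-2}\le2(M/c)^2\big(j^{-2}+K^2\delta^2\big).$$

By (18), $F(u_k)\ge F(u_0)\exp(-\sum_{i<k}Z_i^{-2})$, and (17) follows.

Finally, let $\delta=0$. Then $F(u_k)$ decreases to some $F_\infty>0$, and $Z_k\to\infty$. By (20), $Z_k=O(k)$, so the angles $\omega_k$ are eventually positive, tend to zero and have infinite sum. Thus $q_k$ accumulates at every unit vector. Since $X_k/\|X_k\|-q_k\to0$, the cluster set is $\{F=F_\infty\}$. □

Liu, Wang, Wen, Yuan and Zhang [15] found a similar circling orbit for the DFP method, on a specially constructed uniformly convex function. For HCGN it occurs on a quadratic.

On the fixed quadratic of Theorem 4.2, estimate (17) and Theorem 3.5 iii) match. For small $\delta,\varepsilon>0$, the worst-case number of iterations needed to reach $F(u_k)\le\varepsilon$ is

$$\Theta\big(\delta^{-2}\log(1/\varepsilon)\big).$$

We can now give the exact range of validity of [14, Theorem 3.3].

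**Theorem 4.3.** Let $0<\eta_1<1/2$, $\eta_1<\eta_2<1$ and $\lambda_{\min}\in(0,1]$. The following are equivalent.

a) $\lambda_{\min}>1/2$.

b) $g_k\to0$ for every infinite run on a convex function satisfying (H1).

c) $g_k\to0$ for every infinite run satisfying (H1)–(H4).

If only runs with exact steps are considered, c) holds if and only if $\lambda_{\min}\ge1/2$.

P r o o f. Theorem 3.4 shows that a) implies b), and b) clearly implies c).

If $\lambda_{\min}\le1/2$, take the run of Theorem 4.1, or that of Theorem 4.2 with $\delta=0$. Then (H1)–(H3) hold, with (H2) valid on a neighbourhood of $\mathcal L$. The norms $\|g_k\|$ are bounded above and away from zero, and $\|d_k\|\ge\tau_k/\|g_k\|\ge\frac38\lambda_{\min}\|g_k\|$. So (H4) holds as well, and c) fails.

The last assertion follows in the same way from Theorems 3.6 and 4.1. □

For the safeguard chosen in [14], condition a) reads $\eta_2>343/457\approx0.7505$. The gap in the proof given there is its inequality (20), namely $y_k^Td_k\ge\mu\|d_k\|^2$ in our notation. Uniform convexity gives only $y_k^Td_k\ge\mu\alpha_k\|d_k\|^2$, and the step-sizes need not stay away from zero.

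**Example 4.4.** Take (1) with $\varphi_\alpha(t)=\sqrt{t^2+\alpha}$. Let $\mathcal N$ consist of two adjacent interior pixels whose six other neighbours have the same gray level $\bar x$. Then

$$F_\alpha(u)=6\varphi_\alpha(u^1-\bar x)+6\varphi_\alpha(u^2-\bar x)+2\varphi_\alpha(u^1-u^2).$$

At the minimizer $(\bar x,\bar x)$ the Hessian has eigenvalues $6/\sqrt\alpha$ and $10/\sqrt\alpha$, with eigenvectors $(1,\pm1)$. Both eigenvalues exceed $2$ when $\alpha<9$.

Now use the values of [14, Section 4]: $\alpha=0.05$, $\eta_1=10^{-4}$, $\eta_2=0.5$ and $\lambda_{\min}\approx0.39$. By Theorem 4.1 ii), the run with exact steps from $(\bar x+\varepsilon,\bar x)$ converges to a nonstationary point for every sufficiently small $\varepsilon>0$.

## 5. CONCLUDING REMARKS

Scaling the gradient by $\widehat\lambda_k$ gives the DY term of HCGN the effective weight $(1-\widehat\lambda_k)/\widehat\lambda_k$. The threshold $\lambda_{\min}=1/2$ is the point at which this weight can reach one. Choosing any $\lambda_{\min}>1/2$ costs no extra arithmetic. It guarantees convergence on (1) for every convex, continuously differentiable potential for which the level set is bounded, and it gives the rates of Theorem 3.5 when the gradient is Lipschitz.

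The counterexamples use particular admissible steps, so they do not say how often a given line search code fails on real images. Two questions are left open. The first is whether the factors $L/\mu$ and $\delta^{-2}$ in Theorem 3.5 iii) can be attained simultaneously. The second is whether the unrestarted method with $1/2<\lambda_{\min}<1$ can fail on a nonconvex function satisfying (H1) and (H2).

## REFERENCES

[1] J.-B. Baillon and G. Haddad: Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones. Israel J. Math. *26* (1977), 137–150.

[2] J. Barzilai and J. M. Borwein: Two-point step size gradient methods. IMA J. Numer. Anal. *8* (1988), 141–148.

[3] R. H. Byrd and J. Nocedal: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. *26* (1989), 727–739.

[4] J. F. Cai, R. H. Chan, and B. Morini: Minimization of an edge-preserving regularization functional by conjugate gradient type methods. In: Image Processing Based on Partial Differential Equations, Springer, Berlin 2007, pp. 109–122.

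[5] R. H. Chan, C. W. Ho, and M. Nikolova: Salt-and-pepper noise removal by median-type noise detectors and detail-preserving regularization. IEEE Trans. Image Process. *14* (2005), 1479–1485.

[6] R. Chan–Renous-Legoubin and C. W. Royer: A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. EURO J. Comput. Optim. *10* (2022), 100044.

[7] Y. H. Dai and Y. Yuan: A nonlinear conjugate gradient method with a strong global convergence property. SIAM J. Optim. *10* (1999), 177–182.

[8] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.

[9] R. Diao: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.

[10] L. Ding, Q. Jin, J. Yang, and B. Zhou: On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.

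[11] J. C. Gilbert and J. Nocedal: Global convergence properties of conjugate gradient methods for optimization. SIAM J. Optim. *2* (1992), 21–42.

[12] W. W. Hager and H. Zhang: A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM J. Optim. *16* (2005), 170–192.

[13] S. Karimi and S. Vavasis: Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613, 2021.

[14] M. Kimiaei and M. Rostami: Impulse noise removal based on new hybrid conjugate gradient approach. Kybernetika *52* (2016), 5, 791–823.

[15] B. Liu, Z. Wang, Z. Wen, Y. Yuan, and L. Zhang: On the nonconvergence of the DFP method. arXiv:2608.21708, 2026.

[16] J. Nocedal and S. J. Wright: Numerical Optimization. Second edition. Springer, New York 2006.

[17] M. J. D. Powell: Restart procedures for the conjugate gradient method. Math. Program. *12* (1977), 241–254.
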